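# A COUNTING PROOF OF CONVERGENCE FOR RELAXATION BY AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer proved that his averaged relaxation algorithm is asymptotically regular and clusters only at solutions, provided that its trial points are bounded, each point-to-set map is used with bounded gaps, and local descent and semicontinuity conditions hold on a closed convex set. We give a short direct proof under the same hypotheses. One finite covering shows that only finitely many trial points improve the cost by more than any given positive amount, and the theorem follows from this count without extracting subsequences.

## I. INTRODUCTION

A relaxation algorithm attacks a problem $P$ through subproblems $P_1,\dots,P_p$, one at a time. The solution sets lie in the Euclidean space $E^n$ and satisfy $D(P)=D(P_1)\cap\dots\cap D(P_p)$. Each subproblem is represented by a point-to-set map $A_j(\cdot)$, and progress is measured by a cost $v(\cdot)$.

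**Hypothesis 1:** The set $T\subset E^n$ is closed, and $v(\cdot)$ is a real-valued function on $T$. For $j=1,\dots,p$, the map $A_j(\cdot)$ assigns to each point of $T$ a non-empty subset of $T$, and $D(P_j)=\{z\in T\mid z\in A_j(z)\}$.

Iteration $i$ uses the map with index $m(i)\in\{1,\dots,p\}$. The following condition on the order of the maps is due to Fiorot and Huard [2].

**Hypothesis 2:** There is an integer $r$ such that, for every $i$, each of $1,\dots,p$ occurs among $m(i),\dots,m(i+r)$.

Powell's examples [7] show that a relaxation algorithm can cycle away from $D(P)$ even under this condition. Meyer first prevented this by choosing $m(i)$ adaptively [3]. In [4] he kept the order fixed and shortened the steps by averaging. The convergence theorem for that scheme, [4, Theorem 1], is our subject.

The only earlier proof that we know is Meyer's. It begins with a monotonicity lemma. A second lemma uses two arguments by contradiction to treat convergent subsequences on which $m(i)$ is constant. A third lemma passes from an arbitrary convergent subsequence to its successor, and is then applied $r$ times. Asymptotic regularity of the whole sequence needs a further argument, which is omitted in [4].

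We show instead that a single scalar sequence, the improvement offered by the trial points, converges to 0. This follows by counting from one lemma about the maps $A_j(\cdot)$, in which the iterates do not appear. The same lemma gives monotonicity.

The local estimates that we use are those found in the proof of [4, Lemma 2]. Our contribution is to make them uniform on a compact set before the iteration is considered, so that the analysis of subsequences becomes unnecessary. Locally uniform descent conditions go back to Polak [6] and earlier work on algorithm models. Counting iterations of fixed decrease, and then using bounded gaps to compare nearby iterates, is standard for coordinate methods with a sufficient decrease test; see Birgin and Martínez [1, Lemma 4.2 and Theorem 4.1]. No result of these papers is assumed below.

## II. CONVERGENCE OF THE AVERAGING SCHEME

Let $B(x,\varepsilon)$ denote the open ball with center $x$ and radius $\varepsilon$. The remaining assumptions are as follows.

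**Hypothesis 3:**

(i) $T$ is convex.

(ii) $v(\cdot)$ is upper semicontinuous relative to $T$.

For each index $j$ and each $x\in T$:

(iii) If $x\notin A_j(x)$, there are scalars $\varepsilon_j(x)>0$, $\delta_j(x)>0$ and $\lambda_j(x)$ such that
$$\lambda_j(x)\le v(z),\qquad v(z+\mu(y-z))\le v(z)-\mu\,\delta_j(x)$$
whenever $z\in B(x,\varepsilon_j(x))\cap T$, $y\in A_j(z)$ and $0\le\mu\le1$.

(iv) If $x\in A_j(x)$, then for each $\gamma>0$ there is an $\varepsilon>0$ such that $v(y)\ge v(x)-\gamma$ whenever $z\in B(x,\varepsilon)\cap T$ and $y\in A_j(z)$.

Hypotheses 1, 2 and 3 are Hypotheses 1, 3 and 4 of [4]. The algorithm below is Algorithm 2 of [4] when $\alpha=1$; for general $\alpha$ it is the parametrized version given there.

**Algorithm 1:** The data are $z_1\in T$, a scalar $\alpha>0$ and the sequence $\{m(i)\}$.

*Step 0:* Start with $i=1$.

*Step 1:* Choose a trial point $y_i\in A_{m(i)}(z_i)$ and compute its *gain* $g_i=\max\{0,\ v(z_i)-v(y_i)\}$.

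*Step 2:* Put $\mu_i=0$ if $g_i=0$, and $\mu_i=\min\{1,\ \alpha g_i/\|y_i-z_i\|\}$ otherwise.

*Step 3:* Put $z_{i+1}=z_i+\mu_i(y_i-z_i)$, increase $i$ by 1 and return to Step 1.

The algorithm is well defined, because $g_i>0$ forces $y_i\ne z_i$ and $T$ is convex.

**Lemma 1:** Let Hypotheses 1 and 3 hold, let $C\subset T$ be compact, and let $c>0$. There are scalars $\delta>0$ and $\lambda$ such that, for every $j$, every $z\in C$ and every $y\in A_j(z)$ with $v(z)-v(y)\ge c$,
$$\lambda\le v(z),\qquad v(z+\mu(y-z))\le v(z)-\mu\delta\quad\text{for } 0\le\mu\le1. \tag{1}$$

*Proof:* Let $S_j\subset C$ be the closure of the set of points $z\in C$ such that $v(z)-v(y)\ge c$ for some $y\in A_j(z)$. If $x\in A_j(x)$, parts (ii) and (iv) of Hypothesis 3 give
$$v(z)-v(y)\le \big(v(x)+c/3\big)-\big(v(x)-c/3\big)<c$$
for all $z\in T$ near $x$ and all $y\in A_j(z)$, so $x\notin S_j$. Part (iii) therefore applies at every point $x$ of the compact set $S_j$. Cover each $S_j$ by finitely many of the balls $B(x,\varepsilon_j(x))$, and let $\delta$ and $\lambda$ be the least of the corresponding $\delta_j(x)$ and $\lambda_j(x)$. (If every $S_j$ is empty, there is nothing to prove.) □

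**Theorem 1 (Meyer):** Let Hypotheses 1, 2 and 3 hold, and suppose that the trial points $\{y_i\}$ of Algorithm 1 are bounded. Then $\{z_i\}$ is bounded, $\|z_{i+1}-z_i\|\to0$, and all cluster points of $\{z_i\}$ belong to $D(P)$.

*Proof:* Take a closed ball of diameter $\Delta>0$ that contains $z_1$ and every $y_i$, and let $C$ be its intersection with $T$. The set $C$ is compact and convex, so it contains every $z_i$ and every cluster point of $\{z_i\}$. Steps 2 and 3 give
$$\|z_{i+1}-z_i\|\le\alpha g_i,\qquad \mu_i\ge\min\{1,\ \alpha g_i/\Delta\}. \tag{2}$$

Given $c>0$, take $\delta$ and $\lambda$ from Lemma 1 and put $\eta=\delta\min\{1,\alpha c/\Delta\}>0$. By Eqs. (1) and (2),
$$g_i\ge c\quad\Longrightarrow\quad \lambda\le v(z_i)\ \text{ and }\ v(z_{i+1})\le v(z_i)-\eta. \tag{3}$$
Since $c>0$ is arbitrary, and $z_{i+1}=z_i$ when $g_i=0$, no iteration increases the cost. Now fix $c$. If $i$ is the $N$-th index with $g_i\ge c$, Eq. (3) gives
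$$\lambda\le v(z_i)\le v(z_1)-(N-1)\eta, \tag{4}$$
so there are only finitely many such indices. Thus $g_i\to0$, and $\|z_{i+1}-z_i\|\to0$ by Eq. (2).

Finally, let $x\in T\setminus D(P)$, and choose $j$ with $x\notin A_j(x)$. For each $i$, Hypothesis 2 provides an index $k\in[i,i+r]$ with $m(k)=j$. When $i$ is large, the two limits just proved give
$$g_k<\delta_j(x),\qquad \|z_k-z_i\|<\varepsilon_j(x)/2 .$$
By part (iii) of Hypothesis 3 with $\mu=1$, the first inequality places $z_k$ outside $B(x,\varepsilon_j(x))$. The second then places $z_i$ outside $B(x,\varepsilon_j(x)/2)$. Hence $x$ is not a cluster point of $\{z_i\}$. □

Meyer deduces convergence of the whole sequence from a theorem of Ostrowski [5, p. 173]. For completeness we include the classical argument.

**Corollary 1 (Meyer):** Let Hypotheses 1, 2 and 3 hold, with $T$ bounded and $D(P)$ at most countable. Then the sequence $\{z_i\}$ of Algorithm 1 has a limit, and this limit lies in $D(P)$.

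*Proof:* Theorem 1 applies because $y_i\in T$. Suppose that $x$ and $x'$ are distinct cluster points, and let $0<t<\|x'-x\|$. Infinitely many indices $i$ satisfy $\|z_i-x\|\le t<\|z_{i+1}-x\|$. The steps converge to 0, so any cluster point of these iterates is a point of $D(P)$ at distance exactly $t$ from $x$. As $t$ varies we obtain uncountably many points of $D(P)$, which is impossible. The bounded sequence $\{z_i\}$ thus has a single cluster point, which lies in $D(P)$ and is its limit. □

The count also gives a uniform bound, for which Hypothesis 2 is not needed. Let Hypotheses 1 and 3 hold with $T$ bounded. We may then take $C=T$, and upper semicontinuity gives an upper bound $V$ for $v(\cdot)$ on $T$. Eq. (4) yields $N\le1+(V-\lambda)/\eta$. For fixed $\alpha$ and $c$, the number of gains of size at least $c$ is therefore bounded independently of the starting point, the order of the maps and the choice of trial points.

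## III. CONCLUSION

Coordinate descent illustrates the mechanism of the proof. There the gain is the decrease obtained by a full minimization along one coordinate. If full steps are taken and the cost is bounded below, the gains converge to 0, but the steps need not, as Powell's examples [7] show. Averaging bounds each step by a multiple of its gain. The only danger is that the shortened steps might lower the cost too little to drive the gains to 0.

Under the assumptions of Theorem 1, Lemma 1 excludes this: each gain of size at least $c$ uses up a fixed amount of a finite supply of cost. The order of the maps plays no part in that argument and enters only in the last paragraph of the proof of Theorem 1.

## REFERENCES

[1] E. G. Birgin and J. M. Martínez, Block Coordinate Descent for Smooth Nonconvex Constrained Minimization, arXiv:2111.13103 (2021).

[2] J. Ch. Fiorot and P. Huard, Composition and Union of General Algorithms of Optimization, *Mathematical Programming Study* 10 (1979) 69-85.

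[3] G. G. L. Meyer, Convergence Properties of Relaxation Algorithms, *Mathematical Programming* 31 (1985) 15-24.

[4] G. G. L. Meyer, *Convergence of Relaxation Algorithms by Averaging*, Report JHU/ECE-87/04 (The Johns Hopkins University, Baltimore, 1987). A paper with the same title appeared in *Mathematical Programming* 40 (1988); all numbering and comparisons above refer to the report.

[5] A. M. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces* (Academic Press, New York, 1973).

[6] E. Polak, *Computational Methods in Optimization: A Unified Approach* (Academic Press, New York, 1971).

[7] M. J. D. Powell, On Search Directions for Minimization Algorithms, *Mathematical Programming* 4 (1973) 193-201.
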